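\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Eavg}{\mathcal{E}^{\mathrm{avg}}}

\begin{document}

\title{The Average Error of MIP Relaxations of Variable Products:
A Sharp Volume Inequality and a Hexagonal Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Average Error of MIP Relaxations of Variable Products}
\institute{}
\maketitle

\begin{abstract}
We study the volume, or average error, of mixed-integer programming (MIP)
relaxations of $z=xy$ over the unit square. Beach et al.\ showed that the
uniform grid is optimal among piecewise McCormick relaxations on grids with
$N$ cells, with volume $1/(6N)$. We remove the restriction on the shape of the
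pieces. Our main result is a sharp isoperimetric inequality: a convex set that
contains the graph of $xy$ over a set of area $a$ has volume at least
$a^2/(2\pi)$, and axis-parallel ellipses are the only extremal domains. Hence
any $N$ non-overlapping convex pieces have average error at least $1/(2\pi N)$.
For arbitrary overlaps we prove a lower bound of the same order $1/N$.
Finally, the constant $1/6$ is not optimal: a hexagonal MIP relaxation of
logarithmic size achieves $71/432+o(1)$, which is within $3.3\%$ of $1/(2\pi)$.
\end{abstract}

\section{Introduction}

A common way to compute dual bounds for non-convex quadratic programs is to
replace each equation $z=xy$ by a mixed-integer programming (MIP) relaxation.
With $q$ binary variables, such a relaxation is a union of at most $2^q$ convex
pieces that covers the graph of $xy$. In this work, we ask how small the volume
of this union can be.

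Beach, Burlacu, B\"armann, Hager and Hildebrand \cite[Theorem~1]{Beach} settle
the question for McCormick envelopes over an $n\times m$ grid on $[0,1]^2$.
Uniform breakpoints are optimal and give the volume $1/(6nm)$. Their
formulation D-NMDT, an extension of the \emph{normalized multiparametric
disaggregation technique} (NMDT) of Castro \cite{Castro}, attains
$\frac16 2^{-2L}$ with $2L$ binary variables.

Volume is an established measure for comparing relaxations \cite{LSS}. For
$z=xy$ it has been computed in several special cases, among them triangular
domains \cite{Linderoth} and boxes with bounds on $z$ \cite{ABP}. Convex
envelopes over polygons are described in \cite{Locatelli,Goess}. Optimal
triangulations have been studied for the maximum error of piecewise linear
approximations \cite{Pottmann,ARW,BHH}. We are not aware of an earlier volume
bound for pieces of arbitrary shape, or of a relaxation with $N$ pieces and
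volume below $1/(6N)$.

\medskip\noindent\textbf{Contribution}
We prove that a convex set containing the graph of $xy$ over a set of area $a$
has volume at least $a^2/(2\pi)$, and we determine the cases of equality. The
planar set need not be convex or connected. It follows that every relaxation
with $N$ non-overlapping convex pieces has volume at least $1/(2\pi N)$. So the
uniform grid is within a factor $\pi/3<1.048$ of the optimum in this much larger
class. It is not the optimum: we introduce the \emph{hexagonal NMDT} (H-NMDT),
which has the same number of binary variables as D-NMDT and a strictly smaller
volume for every depth $L\ge 8$. By a separate argument, we show that every MIP
relaxation with $q$ binary variables, overlapping or not, has volume at least
$2^{-q}/1248$.

\medskip\noindent\textbf{Outline}
Sections~\ref{sec:form} and~\ref{sec:core} fix the notation and describe the
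convex building blocks. Section~\ref{sec:hex} introduces H-NMDT.
Section~\ref{sec:theory} bounds its volume and proves the lower bounds. Some
one-variable estimates are deferred to Appendix~\ref{app}.

\section{MIP Formulations}\label{sec:form}

We write $|\cdot|$ for length or area and $\vol$ for three-dimensional volume.
For $\Omega\subseteq\R^2$, let $\gra_\Omega(xy):=\{(x,y,xy):(x,y)\in\Omega\}$.
The closed quadrants of the plane are $Q_1,\dots,Q_4$, numbered
counterclockwise from $Q_1=\R^2_{\ge0}$.

\begin{definition}
An \emph{$N$-piece relaxation} of $z=xy$ over $\Omega$ is a union
$R=C_1\cup\dots\cup C_N$ of convex sets in $\R^3$ with
$\gra_\Omega(xy)\subseteq R$. It is \emph{non-overlapping} if the pieces $C_i$
have pairwise disjoint interiors. For $\Omega=[0,1]^2$, its \emph{average
error} is $\Eavg(R):=\vol(R)$.
\end{definition}

This quantity is the average error width of \cite{Beach}. An \emph{MIP
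relaxation} is a system of linear constraints in $(x,y,z)$, auxiliary continuous
variables and $q$ binary variables whose projection onto $(x,y,z)$ contains the
graph. Each assignment of the binary variables yields one convex piece, so the
projection is a $2^q$-piece relaxation. The same holds with convex nonlinear
constraints. The relaxation is non-overlapping if, for example, the assignments
select distinct cells of a subdivision of $\Omega$, or distinct leaves of a tree
that branches on hyperplanes in $\R^3$.

\begin{definition}
The \emph{trace} of a set $C\subseteq\R^3$ is $A(C):=\{(x,y):(x,y,xy)\in C\}$.
\end{definition}

The trace of a convex set can be non-convex and even disconnected. We will use
the affine maps
\begin{equation}\label{eq:sym}
(x,y,z)\mapsto(\kappa x+s,\ \kappa' y+t,\
\kappa\kappa' z+\kappa tx+\kappa' sy+st),\qquad \kappa\kappa'\ne0 .
\end{equation}
They preserve the graph of $xy$. They multiply areas of traces by
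$|\kappa\kappa'|$ and volumes by $(\kappa\kappa')^2$.

\section{Core Relaxations}\label{sec:core}

\subsection{McCormick Envelopes}

The convex hull of the graph of $xy$ over an axis-parallel rectangle is a
tetrahedron, the McCormick envelope \cite{McCormick}. It models the product
exactly when one factor is at one of its bounds, in particular when one factor
is binary. Over a rectangle of area $a$ its volume is $a^2/6$ \cite{Linderoth}.
By the Cauchy--Schwarz inequality, no partition of $[0,1]^2$ into $N$ such
rectangles has average error below $1/(6N)$.

\subsection{Hexagonal Envelopes}

Hexagons outperform squares in planar quantization \cite{Newman}, which suggests
trying them here. We cut two opposite corners off a square and set
\[
K:=\{(a,b)\in[0,5]^2:|a-b|\le4\},\qquad |K|=24 .
\]
For an integer $L\ge1$, let $\sigma_j:=4+(2j-1)/L$. Let $W_L$ be the set of all
$(a,b,w)\in K\times\R$ with
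\begin{equation}\label{eq:W}
\begin{aligned}
&\max\{0,\,5(a+b)-25\}\le w\le 5\min\{a,b\},\\
&4w\ge 2\sigma_j(a+b)-\sigma_j^2-16,\qquad j=1,\dots,L .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:W}
The polytope $W_L$ contains the graph of $ab$ over $K$, and
$\vol(W_L)\le\frac{284}{3}+\frac{2}{3L^2}$.
\end{lemma}

\begin{proof}
Put $\sigma=a+b$. The first line of \eqref{eq:W} is the McCormick envelope over
$[0,5]^2$. The second is valid because on $K$ we have
$4ab=\sigma^2-(a-b)^2\ge\sigma^2-16\ge2\sigma_j\sigma-\sigma_j^2-16$.

The upper bound on $w$ has integral $\frac{625}{3}-2\cdot\frac56=\frac{620}{3}$
over $K$. For the lower bound we split $K$ into three parts. Where $\sigma\le4$,
we use $w\ge0$. The part with $\sigma\ge6$ is the triangle with vertices
$(5,1),(5,5),(1,5)$, over which $5\sigma-25$ has integral $\frac{280}{3}$. Where
$4\le\sigma\le6$, the area element is $4\,d\sigma$, and the inequality with the
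nearest $\sigma_j$ contributes
\[
\int_4^6\Bigl(\sigma^2-16-\min_j(\sigma-\sigma_j)^2\Bigr)d\sigma
=\frac{56}{3}-\frac{2}{3L^2}.
\]
Subtracting these contributions from $\frac{620}{3}$ proves the claim.\qed
\end{proof}

\section{A Hexagonal MIP Relaxation}\label{sec:hex}

A centrally symmetric hexagon tiles the plane under the lattice generated by the
translations between its opposite sides. For $K$, this lattice is generated by
$(5,1)$ and $(1,5)$. It equals
\[
\Lambda:=\{(X,Y)\in\Z^2: X\equiv5Y \pmod{24}\},
\]
since both generators lie in $\Lambda$ and both lattices have index $24$ in
$\Z^2$.

As in D-NMDT \cite{Beach}, we split each variable into a discrete part and a
residual, and we relax only the product of the residuals. Here the discrete part
is a point of $\Lambda$ and the residual lies in $K$. The remainder of $5Y$
modulo $24$ is computed digit by digit, by a standard dynamic programming
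recursion that needs no further binary variables.

\begin{definition}[H-NMDT]
Let $L\ge2$, $n_1:=6\cdot2^L$ and $n_2:=4\cdot2^L$. The MIP relaxation
\emph{H-NMDT} of depth $L$ for $z=xy$ with $x,y\in[0,1]$ has the $2L$ binary
variables $\beta_0,\dots,\beta_{L-3}$ and $\gamma_0,\dots,\gamma_{L+1}$. Its
constraints are
\begin{equation}\label{eq:H}
\begin{aligned}
&\xi=4+(n_1-4)x,\qquad \eta=4+(n_2-4)y,\\
&\zeta=16+4(n_1-4)x+4(n_2-4)y+(n_1-4)(n_2-4)z,\\
&X=24\sum_{j=0}^{L-3}2^j\beta_j+\sum_{r=0}^{23}r\,e_{L+2,r},\qquad
 Y=\sum_{j=0}^{L+1}2^j\gamma_j,\\
&e_{j+1,r}=e_{j,r}-\gamma_je_{j,r}+\gamma_je_{j,\,r-5\cdot2^j}
 \quad(0\le j\le L+1,\ 0\le r\le23),\\
&\xi=X+a,\quad \eta=Y+b,\quad \zeta=X\eta+Ya+w,\quad (a,b,w)\in W_L .
\end{aligned}
\end{equation}
The variables $e_{j,r}\in[0,1]$ are continuous, their second index is read
modulo $24$, and $(e_{0,r})_r=(1,0,\dots,0)$. After expanding $X\eta$ and $Ya$,
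each product $\beta_j\eta$, $e_{L+2,r}\eta$, $\gamma_ja$ and $\gamma_je_{j,r}$
is replaced by an auxiliary variable in its McCormick envelope.
\end{definition}

The formulation has $O(L)$ variables and linear constraints.

\section{Theoretical Analysis}\label{sec:theory}

We first bound the average error of H-NMDT. Then we prove the volume inequality
for a single piece and apply it to non-overlapping relaxations. Finally, we treat
overlapping pieces. Table~\ref{tab} collects the results.\footnote{For D-NMDT we
use the value in Table~1 and Corollary~2 of \cite{Beach}. The statement of
Proposition~5 there carries an extra factor $2^{-2}$ that does not appear in its
proof.}

\begin{table}[h]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
MIP relaxation & $2^{2L}\cdot\Eavg$ & Reference\\
\midrule
D-NMDT & $=1/6\approx0.1667$ & \cite{Beach}\\
H-NMDT, as $L\to\infty$ & $\le71/432\approx0.1644$ & Theorem~\ref{thm:hex}\\
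Any non-overlapping one & $\ge1/(2\pi)\approx0.1592$ & Corollary~\ref{cor:lb}\\
Any & $\ge1/1248$ & Theorem~\ref{thm:overlap}\\
\bottomrule
\end{tabular}
\medskip
\caption{Average errors for $z=xy$ over $[0,1]^2$ with $2L$ binary variables.}
\label{tab}
\end{table}

\subsection{Average Error of H-NMDT}

\begin{theorem}\label{thm:hex}
H-NMDT is a non-overlapping MIP relaxation of $\gra_{[0,1]^2}(xy)$ with
\[
\Eavg\le\Bigl(\frac{71}{432}+\frac{1}{864L^2}\Bigr)
\Bigl(1-\frac{10}{3}2^{-L}\Bigr)^{-1}2^{-2L}.
\]
For every $L\ge8$, this is less than $\frac162^{-2L}$.
\end{theorem}

\begin{proof}
Fix the binary variables. By induction on $j$, the vector $(e_{j,r})_r$ is the
unit vector of the residue $5\sum_{i<j}2^i\gamma_i$ modulo $24$. So every
linearized product has a factor in $\{0,1\}$ and is exact. Moreover, the
assignments correspond bijectively to the points $(X,Y)\in\Lambda$ with
$0\le X<n_1$ and $0\le Y<n_2$. From \eqref{eq:H} we get
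\[
(n_1-4)(n_2-4)(z-xy)=\zeta-\xi\eta=w-ab .
\]

Let $(x,y)\in(0,1)^2$. Then $(\xi,\eta)\in(4,n_1)\times(4,n_2)$ lies in some tile
$(X,Y)+K$, and necessarily $-1<X<n_1$ and $-1<Y<n_2$. Choosing $w=ab$ shows that
$(x,y,xy)$ is feasible. The boundary of the square is covered because the
relaxation is closed. Distinct pieces lie over distinct tiles, so they do not
overlap.

Each of the $2^{2L}$ pieces lies in an affine image of $W_L$ of volume
$\vol(W_L)(n_1-4)^{-2}(n_2-4)^{-2}$. We also have
\[
(n_1-4)^2(n_2-4)^2\ge(n_1n_2)^2\Bigl(1-\frac8{n_1}-\frac8{n_2}\Bigr)
=576\cdot2^{4L}\Bigl(1-\frac{10}{3}2^{-L}\Bigr).
\]
Lemma~\ref{lem:W} now gives the bound. The factor in front of $2^{-2L}$ decreases
in $L$ and is below $0.1666$ for $L=8$.\qed
\end{proof}

\begin{remark}
The gain concerns the average error of a single product. Unlike in D-NMDT, the
binary variables belong to the pair $(x,y)$, so they are not shared with other
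products that involve $x$ or $y$.
\end{remark}

\subsection{A Sharp Volume Inequality}

The following theorem is our main result.

\begin{theorem}\label{thm:iso}
Every compact convex set $C\subseteq\R^3$ satisfies
\[
\vol(C)\ge\frac{|A(C)|^2}{2\pi}.
\]
If $|A(C)|>0$, equality holds if and only if $C=\conv\gra_E(xy)$ for a solid
ellipse $E$ with axes parallel to the coordinate axes.
\end{theorem}

We will cut $C$ by the planes $z=c$, after moving the origin to a suitable
point. Such a plane meets the graph in the hyperbola $xy=c$. For $c>0$, its two
branches are parametrized by $\pm p_c(\mu)$, where
\[
p_c(\mu):=\sqrt c\,(e^{\mu},e^{-\mu}),\qquad
\det\bigl(p_c(\mu'),p_c(\mu)\bigr)=2c\sinh(\mu'-\mu).
\]
In these coordinates $dx\,dy=dc\,d\mu$. The \emph{hyperbolic length} of a subset
of the hyperbola is its $\mu$-measure, summed over both branches. For $c<0$ we
define it through the reflection $x\mapsto-x$.

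\begin{lemma}\label{lem:slice}
Let $c>0$, let $S\subseteq\R^2$ be compact and convex, and let $\ell$ be the
hyperbolic length of $S\cap\{xy=c\}$.
\begin{enumerate}
\item[(a)] If $S$ meets both branches, then $|S|\ge4c\sinh(\ell/2)$.
\item[(b)] If $S$ meets both branches and $0\notin S$, then
$|S|\ge c\sinh\ell+2c\sinh(\ell/2)$.
\item[(c)] If $S$ meets exactly one branch and contains a point of the opposite
quadrant with $\sqrt{xy}\ge r\ge0$, then
$|S|\ge c\sinh\ell+2r\sqrt c\,\sinh(\ell/2)$.
\item[(d)] If $S$ meets at most one branch, then $|S|\ge c(\sinh\ell-\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=1,3$, let $[\mu_j-\alpha_j,\mu_j+\alpha_j]$ be the smallest parameter
interval that contains the part of $S$ on the branch in $Q_j$, if this part is
non-empty.

(a) Put $\alpha=\alpha_1+\alpha_3\ge\ell/2$ and $\delta=\mu_1-\mu_3$. The set $S$
contains two segments with the difference vectors
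$v_\pm=p_c(\mu_1\pm\alpha_1)+p_c(\mu_3\pm\alpha_3)$. Consider the triangles that
join the first segment to the farthest points of $S$ on its two sides. Their
total area is at least $\frac12|\det(v_+,v_-)|$. Hence
\begin{equation}\label{eq:quad}
|S|\ge c\,(\sinh2\alpha_1+\sinh2\alpha_3+2\cosh\delta\,\sinh\alpha)
\ge2c\,(1+\cosh\delta)\sinh\alpha ,
\end{equation}
by the convexity of $\sinh$ on $[0,\infty)$. This gives (a).

(b) Suppose that the two parameter intervals share a value $\mu$. Then the rays
through $p_c(\mu)$ and $-p_c(\mu)$ both meet $S$, so $0\in S$. Therefore
$|\delta|\ge\alpha$, and (b) follows from \eqref{eq:quad}.

(c) After a map $(x,y)\mapsto(\kappa x,y/\kappa)$, the branch lies in $Q_1$ and
$\mu_1=0$. The chord between the points $p_c(\pm\alpha_1)$ has length
$2\sqrt{2c}\,\sinh\alpha_1$ and lies on the line $x+y=2\sqrt c\cosh\alpha_1$. The
given point satisfies $x+y\le-2r$. So the chord and the point span a triangle of
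area at least $c\sinh2\alpha_1+2r\sqrt c\,\sinh\alpha_1$, and
$\alpha_1\ge\ell/2$.

(d) An arc of hyperbolic length $u$ and its chord enclose the area
$k(u)=c(\sinh u-u)$. Let $u_1,u_2,\dots$ be the hyperbolic lengths of the bounded
gaps of $S$ on the branch. The convex hull of $S\cap\{xy=c\}$ has area
$k(\ell+\sum u_i)-\sum k(u_i)$. This is at least $k(\ell)$, because $k$ is convex
on $[0,\infty)$ with $k(0)=0$.\qed
\end{proof}

We use these bounds through their Lagrangian duals. For $0<c\le1$, define
\begin{align*}
g(c)&:=\max_{\ell\ge0}\,\{2\ell-4c\sinh(\ell/2)\},\\
g_1(c)&:=\max_{\ell\ge0}\,\{2\ell-c\sinh\ell-2c\sinh(\ell/2)\},\\
g_2(c)&:=\max_{\ell\ge0}\,\{2\ell-c\sinh\ell-2c^{3/2}\sinh(\ell/2)\},\\
g_3(c)&:=\max_{\ell\ge0}\,\{2\ell-c(\sinh\ell-\ell)\}.
\end{align*}
These non-negative functions correspond to (a), (b), (c) with $r=c$, and (d). The
next lemma is proved in Appendix~\ref{app}.

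\begin{lemma}\label{lem:g}
We have $\int_0^1g=\pi$, $\int_0^1g_1\le2$, and $g_2<g$ on $(0,1)$. Moreover,
$\int_0^{c}(g_3-g)\le1$ for all $c\in[0,1]$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:iso}]
We show that every compact convex set satisfies
\begin{equation}\label{eq:Phi}
\Phi(C):=2|A(C)|-\vol(C)\le2\pi .
\end{equation}
This implies the inequality, since by \eqref{eq:sym} a trace of positive area can
be scaled to area $2\pi$. Let $S_c:=\{(x,y):(x,y,c)\in C\}$ be the slice at level
$c$, and let $\ell(c)$ be the hyperbolic length of $S_c\cap\{xy=c\}$. Then
\[
\Phi(C)=\int_{\R}\varphi(c)\,dc,\qquad \varphi(c):=2\ell(c)-|S_c| .
\]

\emph{Step 1: Passing to a maximizer.}
The non-empty compact convex subsets of $C$ form a compact space in the Hausdorff
metric, on which the volume is continuous. The area of the trace is upper
semicontinuous, because the traces of the closed $\varepsilon$-neighborhoods of a
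compact set decrease to its trace. So $\Phi$ attains its maximum on this space,
and we replace $C$ by a maximizer. We may assume $|A(C)|>0$.

Let $A_0\subseteq A(C)$ be the support of Lebesgue measure restricted to $A(C)$.
It is compact and has the same area as $A(C)$. Replacing $C$ by its subset
$\conv\gra_{A_0}(xy)$ does not decrease $\Phi$. From now on,
$C=\conv\gra_{A_0}(xy)$, and no compact convex subset of $C$ has a larger value
of $\Phi$.

\emph{Step 2: Choosing the origin.}
Let $M_j(s,t)$ be the maximum of $|(x-s)(y-t)|$ over all $(x,y)\in A_0$ with
$(x-s,y-t)\in Q_j$, or $0$ if there is no such point. These four functions are
continuous. On the bounding box of $A_0$, the function $M_1+M_4-M_2-M_3$ is
non-negative on the left side and non-positive on the right side. Likewise,
$M_1+M_2-M_3-M_4$ is non-negative on the bottom and non-positive on the top. By
the Poincar\'e--Miranda theorem \cite{Kulpa}, two continuous functions on a
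rectangle with these signs have a common zero. We move this zero to the origin by
\eqref{eq:sym} with $\kappa=\kappa'=1$. Then
\[
M_1=M_3=:M,\qquad M_2=M_4=:m,\qquad C\subseteq\{-m\le z\le M\}.
\]
If $M>0$, there are points $P_1,P_3\in\gra_{A_0}(xy)$ at level $M$ over the
interiors of $Q_1,Q_3$. If $m>0$, there are such points $P_2,P_4$ at level $-m$
over the interiors of $Q_2,Q_4$. The reflection $(x,y,z)\mapsto(-x,y,-z)$
exchanges positive and negative levels, so Steps~3 and~4 apply to both.

\emph{Step 3: We have $M\le1$.}
Suppose $M>1$. Since $|A_0|>0$, some point of $C$ lies below level $M$. Join it to
$P_1$ and to $P_3$. This gives a number $c_1\in(1,M)$ such that, for all
$c\in[c_1,M]$, the slice $S_c$ contains points with $xy\ge1$ in both $Q_1$ and
$Q_3$. For these $c$, Lemma~\ref{lem:slice}(a) and (c) yield
$|S_c|\ge(c+\sqrt c)\,\ell(c)$. Also $\int_{c_1}^M\ell(c)\,dc>0$, as $P_1$ lies
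over a point of the support $A_0$. Hence $\int_{c_1}^M\varphi<0$, and
$C\cap\{z\le c_1\}$ has a larger value of $\Phi$. This contradicts Step~1.

\emph{Step 4: Bounding the positive levels.}
Let $M>0$. For $j=1,3$, the set
\[
Z_j:=\{(x,y,z):(x,y)\in Q_j,\ 0\le z\le\sqrt{xy}\}
\]
is closed and convex. Call a level $c\in[0,M]$ \emph{good} if the plane $z=c$
meets both $C\cap Z_1$ and $C\cap Z_3$. Since $c\le\sqrt c$ by Step~3, a positive
level is good whenever $S_c$ meets both branches. In particular, $M$ is good. By
convexity, the good levels form an interval $[c_0,M]$.

For $c_0<c<M$, parts (a) and (c) of Lemma~\ref{lem:slice} give
$\varphi(c)\le\max\{g(c),g_2(c)\}=g(c)$. This also holds if $S_c$ meets no branch.
For $0<c<c_0$, part (d) gives $\varphi(c)\le g_3(c)$. By Lemma~\ref{lem:g},
\begin{equation}\label{eq:half}
\int_0^\infty\varphi\ \le\ \pi+\int_0^{c_0}(g_3-g)\ \le\
\begin{cases}\pi&\text{if }c_0=0,\\ \pi+1&\text{in any case.}\end{cases}
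\end{equation}

\emph{Step 5: Combining both signs.}
If $M=0$ or $m=0$, then $\Phi(C)\le\pi+1$. So let $M,m>0$. If the threshold $c_0$
is zero for both signs, then \eqref{eq:half} gives $\Phi(C)\le2\pi$.

Otherwise we may assume $c_0>0$ for the positive levels. Then $S_0$ misses $Q_1$
or $Q_3$. By the symmetry $(x,y,z)\mapsto(-x,-y,z)$, we may assume that it misses
$Q_3$. It follows that
\begin{equation}\label{eq:Q3}
z>0\quad\text{for all }(x,y,z)\in C\text{ with }(x,y)\in Q_3,
\end{equation}
since otherwise the segment from such a point to $P_3$ would meet level $0$ over
$Q_3$. In particular, $0\notin S_c$ for $c<0$.

We claim that $S_c$ meets both branches for every $c\in(-m,0)$. At the point
$(1-\theta)P_3+\theta P_4$, the function $z-xy$ equals $\theta(1-\theta)$ times a
constant. The segment $P_3P_4$ has $y<0$ throughout and contains a point with
$x=0$. There $z-xy=z>0$ by \eqref{eq:Q3}. Hence $xy\le z$ on the whole segment.
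Its point at level $c$ therefore satisfies $xy\le c$ and lies over $Q_4$. In the
same way, $P_3P_2$ gives a point of $S_c\cap Q_2$ with $xy\le c$. The segment in
$S_c$ between these two points leaves $Q_4$ and enters $Q_2$ at points with
$xy=0$. So it meets both branches of $xy=c$, as claimed.

Now Lemma~\ref{lem:slice}(b) gives $\varphi(c)\le g_1(-c)$ on $(-m,0)$. With
Lemma~\ref{lem:g} and \eqref{eq:half}, we obtain $\Phi(C)\le2+\pi+1<2\pi$. This
proves \eqref{eq:Phi}.

\emph{Step 6: Equality.}
The convex set
\[
\bigl\{(x,y,z):\tfrac12(x+y)^2-1\le z\le1-\tfrac12(x-y)^2\bigr\}
\]
has the disc $x^2+y^2\le2$ as its trace, and its volume is $2\pi$. So equality
holds for this set and for the convex hull of the graph over the disc, which it
contains. By \eqref{eq:sym}, equality holds for all axis-parallel ellipses.

Conversely, let $|A(C)|=\vol(C)=2\pi$. Then $C$ is itself a maximizer in Step~1.
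Its subset $\conv\gra_{A_0}(xy)$ has the same volume by \eqref{eq:Phi}, so it
equals $C$. By Step~5, both thresholds vanish and $\varphi(c)=g(|c|)$ for almost
all $c\in(-1,1)$. In particular, $M=m=1$. Since $g>g_2\ge0$, almost every slice
with $c\in(0,1)$ meets both branches and gives equality in
Lemma~\ref{lem:slice}(a), with $\ell(c)=2\arcosh(1/c)$. By \eqref{eq:quad}, this
slice is a parallelogram with vertices
\[
\pm p_c\bigl(\mu(c)\pm\rho(c)\bigr),\qquad \rho(c):=\tfrac12\arcosh(1/c).
\]
Its width in the $x$-direction is $2e^{\mu(c)}(1+\sqrt{1-c^2})^{1/2}$. The
$x$-width of $S_c$ is positive and concave on $(-1,1)$. So $\mu$ extends to a
locally Lipschitz function on $(0,1)$, and the points
$V_\pm(c):=(p_c(\mu(c)\pm\rho(c)),c)$ lie in $C$ for all $c\in(0,1)$.

Take a level $c$ at which $S_c$ is such a parallelogram and $\mu$ is
differentiable. Let $\psi\ne0$ be a linear functional whose maximum over $C$ is
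attained at the midpoint of the edge $V_+(c)V_-(c)$. Then both functions
$\psi(V_\pm(\cdot))$ attain this maximum at $c$. So $\psi$ annihilates $V_+-V_-$
and its derivative at $c$. It therefore annihilates $(e^{\mu},-e^{-\mu},0)$ and
$\mu'(c)\,(e^{\mu},e^{-\mu},0)$. As $-1<c<1$, the functional $\psi$ is not a
multiple of $z$. Hence $\mu'(c)=0$, and $\mu$ is constant on $(0,1)$.

The same holds for the negative levels, and the two constants agree because the
width is continuous at $c=0$. Up to a null set, $A_0$ thus lies in the ellipse
$e^{-2\mu}x^2+e^{2\mu}y^2\le2$. Both have area $2\pi$, so the support $A_0$ is
this ellipse.\qed
\end{proof}

\begin{corollary}\label{cor:lb}
Every $N$-piece relaxation over a measurable set $\Omega$ satisfies
\[
\sum_{i=1}^N\vol(C_i)\ge\frac{|\Omega|^2}{2\pi N}.
\]
In particular, every non-overlapping MIP relaxation of $\gra_{[0,1]^2}(xy)$ with
$q$ binary variables has $\Eavg\ge\frac1{2\pi}2^{-q}$.
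\end{corollary}

\begin{proof}
We may take the pieces to be closed, as this does not change their volumes.
Intersecting with large balls shows that the inequality of
Theorem~\ref{thm:iso} holds for closed convex sets. The traces cover $\Omega$, so
$\sum_i|A(C_i)|^2\ge|\Omega|^2/N$.\qed
\end{proof}

\begin{remark}
Over general domains, the constant in Corollary~\ref{cor:lb} is best possible for
every $N$. Equality is attained when $\Omega$ is a union of $N$ disjoint discs of
equal radius.
\end{remark}

\subsection{Overlapping Pieces}

When the pieces overlap, the volume of their union can be smaller than the sum of
their volumes. We show that this cannot improve the order $1/N$.

\begin{theorem}\label{thm:overlap}
Every $N$-piece relaxation over $[0,1]^2$ has $\Eavg\ge1/(1248N)$. In particular,
every MIP relaxation of $\gra_{[0,1]^2}(xy)$ with $q$ binary variables has
$\Eavg\ge2^{-q}/1248$.
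\end{theorem}

This time we cut by the planes on which $y$ is constant. They meet the graph in
lines. The first lemma limits the overlap within such a plane. Its proof adapts
C\'ordoba's second-moment argument for the Kakeya problem \cite{Cordoba}.

\begin{lemma}\label{lem:kakeya}
Let $t>0$. Let $I_1,\dots,I_k$ be intervals on the horizontal axis of the plane
with disjoint interiors and lengths $b_i>0$. Let $S_i\supseteq I_i$ be compact
convex sets with horizontal widths $d_i$ and vertical widths
$h_i\ge t\,(\frac94+\ln(d_i/b_i))$. Then
$|S_1\cup\dots\cup S_k|\ge\frac t4\sum_ib_i$.
\end{lemma}

\begin{proof}
Join $I_i$ to a highest and to a lowest point of $S_i$. This gives two possibly
degenerate triangles $T_i^\pm\subseteq S_i$ of heights $h_i^\pm$, with
$h_i^++h_i^-=h_i$. Put $T_i=T_i^+\cup T_i^-$ and
$f=\sum_i\mathbf 1_{T_i}/h_i$. Then $\int f=\frac12\sum_ib_i$.

Let $j\ne i$ with $d_j\le d_i$, and let $(x,v)$ be an interior point of both
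$T_i^+$ and $T_j^+$. The lines from the two apexes through $(x,v)$ meet the axis
at points $u\in I_i$ and $u'\in I_j$, where $0<|u-u'|\le d_i+d_j\le2d_i$. The map
$(x,v)\mapsto(u,u')$ is injective, since two distinct lines meet at most once. We
have $\partial_xu=(1-v/h_i^+)^{-1}$ and
$\partial_vu=-\frac{x-u}{v}\,\partial_xu$, and likewise for $u'$. Therefore
\[
dx\,dv=\frac{v\,(1-v/h_i^+)(1-v/h_j^+)}{|u-u'|}\,du\,du'
\le\frac{h_j^+}{4\,|u-u'|}\,du\,du' .
\]
The lower triangles satisfy the same bound with $h_j^-$. As the intervals have
disjoint interiors,
\[
\sum_{\substack{j\ne i\\ d_j\le d_i}}\frac{|T_i\cap T_j|}{h_ih_j}
\le\frac1{4h_i}\int_{I_i}\int_{\substack{u'\notin I_i\\|u-u'|\le2d_i}}
\frac{du'\,du}{|u-u'|}
=\frac{b_i}{2h_i}\Bigl(1+\ln\frac{2d_i}{b_i}\Bigr).
\]
Counting these terms twice and adding the diagonal terms $b_i/(2h_i)$ gives
\[
\int f^2\le\sum_i\frac{b_i}{h_i}\Bigl(\frac32+\ln2+\ln\frac{d_i}{b_i}\Bigr)
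\le\frac1t\sum_ib_i .
\]
By the Cauchy--Schwarz inequality, the union has area at least
$(\int f)^2/\int f^2$.\qed
\end{proof}

Now let $C\subseteq\R^3$ be compact and convex. Let $d(y)$ and $\omega(y,\sigma)$
be the lengths of the ranges of $x$ and of $z-\sigma x$ on the slice of $C$ at
$y$. Both are $0$ if the slice is empty. Put $h(y):=\omega(y,y)$, the length of
the range of $z-xy$. The second lemma says that the slices with small $h$ cover
little area.

\begin{lemma}\label{lem:weak}
For every $s>0$, we have $\int_{\{h\le s\}}d(y)\,dy\le24s$.
\end{lemma}

\begin{proof}
Let $[y_0,y_1]$ be the range of $y$ on $C$. On this interval, $d$ and
$\omega(\cdot,\sigma)$ are non-negative, concave and continuous. Since $\omega$ is
uniformly Lipschitz in $\sigma$, the function $h$ is continuous there as well.
Every non-negative concave function $k$ on $[y_0,y_1]$ satisfies
\begin{equation}\label{eq:conc}
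\tfrac12k(y)\le k(y')\le\frac{y'-y_0}{y-y_0}\,k(y)
\qquad\text{for }y_0<y\le y'\le\tfrac12(y_0+y_1).
\end{equation}
Let $J$ be the compact set of points in the lower half of the interval with
$h\le s$, and suppose $|J|>0$. Let $u\in J$ be a median of $J$ and let
$v=\max J$. Then $u-y_0$ and $v-u$ are at least $|J|/2$. From
$(v-u)x=(z-ux)-(z-vx)$ and \eqref{eq:conc} we get
\[
(v-u)\,d(u)\le\omega(u,u)+\omega(u,v)\le h(u)+2h(v)\le3s .
\]
For $y_0<y\le u$, \eqref{eq:conc} gives $d(y)\le2d(u)\le12s/|J|$. For
$u\le y\le v$, it gives
\[
d(y)\le\frac{v-y_0}{u-y_0}\cdot\frac{3s}{v-u}
=\frac{3s}{u-y_0}+\frac{3s}{v-u}\le\frac{12s}{|J|}.
\]
So $\int_Jd\le12s$. The same argument applies to the upper half.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:overlap}]
After taking closures and intersecting with $[0,1]^3$, we may assume that the
pieces $C_i$ are compact. Let $d_i$ and $h_i$ be the functions defined above for
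$C_i$, and let $t>0$.

Fix $y\in[0,1]$. In the plane at $y$ we use the area-preserving coordinates
$(x,z-xy)$. The slices of the pieces meet the horizontal axis in closed intervals
that cover $[0,1]$. Shrink these to intervals with disjoint interiors whose
lengths $b_i\ge0$ sum to $1$. If an index with $b_i>0$ violates the hypothesis of
Lemma~\ref{lem:kakeya}, then
\[
b_i\le r_i(y):=d_i(y)\min\{1,\ e^{9/4-h_i(y)/t}\}.
\]
Applying the lemma to the other indices with $b_i>0$ shows that the slice of the
union has area at least $\frac t4(1-\sum_ir_i(y))$. By Lemma~\ref{lem:weak},
\[
\int r_i(y)\,dy
=\int_0^1\int_{\{h_i\le t(9/4-\ln\theta)\}}d_i(y)\,dy\,d\theta
\le24t\Bigl(\frac94+1\Bigr)=78t .
\]
Integrating over $y$ yields $\Eavg\ge\frac t4(1-78Nt)$. The choice $t=1/(156N)$
completes the proof.\qed
\end{proof}

\section{Conclusion}

We determined the least volume of a convex set that contains the graph of $xy$
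over a set of given area. As a consequence, the least average error of a
non-overlapping MIP relaxation over $[0,1]^2$ with $2L$ binary variables lies
between $\frac1{2\pi}2^{-2L}$ and $(\frac{71}{432}+o(1))2^{-2L}$. The uniform grid
of D-NMDT can thus be beaten, but in this class by less than $4.6\%$. Its order
$2^{-2L}$ is optimal among all MIP relaxations with $2L$ binary variables.

Two questions remain open. One is the exact asymptotic constant for the square.
The other is whether the constant $1/(2\pi)$ also holds for overlapping pieces. We
have not tried to optimize the constant in Theorem~\ref{thm:overlap}.

\appendix

\section{Proof of Lemma~\ref{lem:g}}\label{app}

The expressions maximized in $g$, $g_2$ and $g_3$ are concave in $\ell$. Their
derivatives vanish at $\cosh(\ell/2)=1/c$, at $\cosh(\ell/2)=c^{-1/2}$ and at
$\cosh\ell=1+2/c$, respectively. This gives
\begin{align*}
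g(c)&=4\arcosh(1/c)-4\sqrt{1-c^2},\\
g_2(c)&=4\arcosh(c^{-1/2})-2(1+c)\sqrt{1-c},\\
g_3(c)&=(2+c)\arcosh(1+2/c)-2\sqrt{1+c},
\end{align*}
with derivatives
\begin{gather*}
g'(c)=-\frac{4\sqrt{1-c^2}}{c},\qquad
g_2'(c)=-\frac{(2+3c)\sqrt{1-c}}{c},\\
g_3'(c)=\arcosh(1+2/c)-\frac{2\sqrt{1+c}}{c}.
\end{gather*}

Integration by parts yields $\int_0^1g=\int_0^14\sqrt{1-c^2}\,dc=\pi$. Next, we
have $g(1)=g_2(1)=0$ and $2+3c<4\sqrt{1+c}$ on $[0,1]$. Hence $g_2<g$ on $(0,1)$.

For $g_1$, we write $u_+=\max\{u,0\}$ and observe that
\[
g_1(c)=\int_0^\infty\bigl(2-c\cosh\ell-c\cosh(\ell/2)\bigr)_+d\ell
\le\int_0^\infty\bigl(2-c(1+\cosh\ell)\bigr)_+d\ell .
\]
Integrating over $c$ first gives
$\int_0^1g_1\le\int_0^\infty2\,(1+\cosh\ell)^{-1}d\ell=2$.

It remains to bound $\Psi(c):=\int_0^c(g_3-g)$. The function
$(2c+c^2/2)\arcosh(1+2/c)+(2-c)\sqrt{1+c}$ is an antiderivative of $g_3$, so
\[
\int_0^1g_3=\tfrac52\arcosh3+\sqrt2-2<3.83 .
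\]
The function $g$ is decreasing, and
$\frac14g(\frac34)=\arcosh\frac43-\frac{\sqrt7}{4}<0.14$. For $c\in[\frac34,1]$ we
therefore have
\[
\Psi(c)\le\int_0^1g_3-\pi+\int_{3/4}^1g<3.83-\pi+0.14<1 .
\]
On $(0,\frac34]$ we have $4\sqrt{1-c^2}\ge2\sqrt{1+c}$, and hence $g_3'-g'>0$. So
$\Psi$ is convex on $[0,\frac34]$. Since $\Psi(0)=0$ and $\Psi(\frac34)<1$, the
bound holds on this interval as well.\qed

\end{document}
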